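\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\So}{\mathfrak{S}_0}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Local lower bounds for entropic characteristics:
the Alicki-Fannes-Winter remainder as a threshold of computability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The advanced Alicki-Fannes-Winter technique bounds an entropic characteristic
from below within trace distance $\eps$ of a given state, with a remainder
proportional to the binary entropy $h(\eps)$. For nonnegative linear
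combinations of marginal entropies and $\eps\leq1/2$ we give bounds of this
type that are optimal up to $O(h(\eps))$ at every state with finite rank
marginals.

We then show that in general no algorithm can remove the remainder. For one
explicit combination of entropies of seven infinite-dimensional systems and
any rational $\eps\in(0,1/2]$, the least worst-case error of a computable local
lower bound is exactly $h(\eps)$ for perturbations commuting with the given
state. For arbitrary perturbations it lies between $h(\eps)$ and
$h(\eps)+19\eps$. The proof uses the zero knowledge version of
$\mathrm{MIP}^*=\mathrm{RE}$.
\end{abstract}

\tableofcontents

\section{Introduction}

In the article \cite{Sh}, which continues \cite{LCB,LLB}, Shirokov develops a
quasi-classical form of the Alicki-Fannes-Winter (AFW) technique \cite{AF,W}.
Let $f$ be a nonnegative function on quantum states that is concave up to an
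error $a_f$ and convex up to an error $b_f$. Lemma 3A in \cite{Sh} states that
\begin{equation}\label{old}
f(\sigma)\geq f(\rho)-\tilde f(\rho\wedge\eps I)-2a_f(\eps)-b_f(\eps)
\end{equation}
whenever $[\rho,\sigma]=0$ and $\frac12\|\rho-\sigma\|_1\leq\eps\leq\frac12$.
Here $\tilde f$ is the homogeneous extension of $f$, and $\rho\wedge\eps I$ is
$\rho$ with its eigenvalues cut off at $\eps$. For entropic characteristics
$a_f$ and $b_f$ are multiples of the binary entropy $h$. The merits of
(\ref{old}) are that it covers all such characteristics at once and that its
right hand side can be calculated from $\rho$.

The best possible bounds of this kind are
\begin{equation}\label{opt}
L_f(\eps|\rho)\doteq\inf\left\{f(\sigma)\,\middle|\,
\tfrac12\|\rho-\sigma\|_1\leq\eps\right\}
\end{equation}
and $L^c_f(\eps|\rho)$, the same infimum over the states $\sigma$ commuting
with $\rho$. By the \emph{error} of a local lower bound we mean its distance
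from the relevant one of these two quantities.

For the von Neumann entropy the quantity (\ref{opt}) is known exactly
\cite{HD}. The sharp uniform continuity bound for the conditional entropy has
also been found \cite{BCKLZ}. One might therefore hope for a further
optimisation of the general technique that makes its error $o(h(\eps))$. The
purpose of this article is to show that for linear combinations of marginal
entropies the error $O(h(\eps))$ can be achieved, while $o(h(\eps))$ in general
cannot.

In Section 3 we replace the main term of (\ref{old}) by one that is correct up
to $O(h(\eps))$ at every state with finite rank marginals. In Section 4 we
consider the function
\begin{equation}\label{theta}
\Theta\doteq I(XAYB\!:\!W)+S(X)+S(X|AA')+S(Y)+S(Y|BB')
\end{equation}
of a state of the system $XAA'YBB'W$. It lies in one of the classes studied in
\cite{Sh} and has $a_\Theta=h$. At a pure state $\rho$ with finite rank
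marginals the main term of (\ref{old}) is already the right one:
$$
(1-\eps)\Theta(\rho)-h(\eps)\leq L^c_\Theta(\eps|\rho)\leq(1-\eps)\Theta(\rho).
$$
We assign to each Turing machine a pure state at which both $L^c_\Theta$ and
$L_\Theta$ are as close as we wish to the left end of this interval if the
machine halts, and to the right end if it does not (Theorem \ref{main}). Hence
\emph{every computable local lower bound for $\Theta$ has worst-case error at
least $h(\eps)$}. This is exactly attained for commuting perturbations, and up
to $19\eps$ for arbitrary ones (Corollary \ref{thr}).

Undecidability is known for exact questions about entropy vectors
\cite{Li,Ya} and for channel capacities \cite{QCap}. Nonlocal games were turned
into entropic optimisation problems in \cite{LALS}. We are not aware of an
earlier result of this kind for semicontinuity bounds, or of one that locates
the accuracy at which they cease to be computable. Our source of
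undecidability is the theorem of Mastel and Slofstra \cite{MS}, which builds on
\cite{MIP}. The proof of Lemma \ref{sound} adapts an argument of Jain,
Pereszl\'enyi and Yao \cite{JPY}.

\section{Preliminaries}

Let $A_1,\dots,A_n$ be quantum systems described by separable
infinite-dimensional Hilbert spaces with fixed bases $\{|k\rangle\}_{k\geq0}$.
Denote by $\So$ the set of states of $A_1\dots A_n$ whose marginal entropies
are all finite. This set is convex, and it contains every state dominated by a
multiple of one of its elements. The infima $L_f$ and $L_f^c$ are taken over
$\So$. \emph{Throughout the article $\eps\in(0,\frac12]$.}

We call a state \emph{finite} if all its marginals have finite rank. We call it
\emph{rational} if its matrix in the product basis has finitely many nonzero
entries, all of them rational. A real function on rational states is
\emph{computable} if some algorithm evaluates it to any prescribed precision.

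We use the standard properties of the entropy $S$, the relative entropy $D$
and the mutual information $I$ \cite{Wilde}; logarithms are natural. For a
mixture $\sigma=(1-t)\varrho+t\tau$ of states in $\So$ and a set $J$ of systems
put
$$
\chi_J\doteq S(\sigma_J)-(1-t)S(\varrho_J)-tS(\tau_J).
$$
This Holevo quantity lies in $[0,h(t)]$ and does not decrease when $J$ grows.
It equals $0$ if $\varrho_J=\tau_J$ and $h(t)$ if $\varrho_J\perp\tau_J$.
Suppose a measurement on $J$ distinguishes $\varrho$ from $\tau$, taken with
the probabilities $1-t$ and $t$, with error probability at most
$u\leq\frac12$. Then the Holevo bound and Fano's inequality give
\begin{equation}\label{fano}
\chi_J\geq h(t)-h(u).
\end{equation}
We also need Audenaert's inequality \cite[Theorem 9]{Aud}
\begin{equation}\label{aud}
D\!\left(\varrho\,\middle\|\,\tfrac12(\varrho+\varsigma)\right)
\leq\tfrac12\|\varrho-\varsigma\|_1\ln2.
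\end{equation}
It passes to infinite dimensions by the lower semicontinuity of $D$.

By an \emph{entropic characteristic} we will mean a function
$$
f(\rho)=\sum_{J\neq\emptyset}c_JS(\rho_J),\qquad c_J\in\mathbb{R},
$$
that is \emph{nonnegative} on $\So$. We write $c^\pm=\sum_J[c_J]_\pm$ and
$\tilde f(\omega)=f(\omega/\Tr\omega)\Tr\omega$. For the above mixture
\begin{equation}\label{mix}
f(\sigma)=(1-t)f(\varrho)+tf(\tau)+\sum_Jc_J\chi_J.
\end{equation}
We attach to $f$ nonnegative constants $d_f$ and $e_f$ with the following
properties.
\begin{itemize}
\item[(D)] $f((1-t)\varrho+t\tau)\geq(1-t)f(\varrho)+tf(\tau)-d_fh(t)$ for all
$\varrho,\tau\in\So$ and $t\in[0,1]$. In the notation of \cite{Sh} this means
$a_f=d_fh$.
\item[(E)] Let $P=P_1\otimes\dots\otimes P_n$ be a finite rank projector and
$\varrho=P\varrho P$ a state. Then there is $\tau\in\So$ with $P\tau=0$ such
that $f((1-t)\varrho+t\tau)\leq(1-t)f(\varrho)+e_fh(t)$ for all $t\in[0,1]$.
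\end{itemize}
By (\ref{mix}) one can always take $d_f=c^-$ and $e_f=[c^+-c^-]_+$. For the
latter, let $\tau$ be a pure product state with its $k$-th factor in
$\ker P_k$ for each $k$.

A \emph{game} consists of finite sets $\X$ of questions and $\A$ of answers and
a set $\V\subseteq\X^2\times\A^2$ of winning quadruples. A \emph{correlation}
is a family of probability distributions $p(a,b|x,y)$ on $\A^2$ indexed by
$(x,y)\in\X^2$. It is \emph{perfect} if it vanishes outside $\V$. It is
\emph{quantum} if
$p(a,b|x,y)=\langle\phi|E^x_a\otimes F^y_b|\phi\rangle$ for a unit vector
$\phi$ and POVMs $\{E^x_a\}_a$, $\{F^y_b\}_b$ on finite-dimensional spaces. The
\emph{value} of the game is the supremum of
$|\X|^{-2}\sum_{\V}p(a,b|x,y)$ over all quantum correlations. Allowing
infinite-dimensional tensor factors does not change the value, as one sees by
truncating the Schmidt decomposition of $\phi$.

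We will use two published results.
\begin{itemize}
\item[(MS)] \emph{There is an algorithm that maps a Turing machine $\M$ to a
game and a correlation $p$ with rational entries. If $\M$ halts, then $p$ is
perfect and is a limit of quantum correlations. If $\M$ does not halt, then the
value of the game is at most $1/2$.} This is Theorem 1.1 in \cite{MS} applied
to the halting problem. The correlation $p$ is the output distribution of the
zero knowledge simulator, tabulated by running over its random choices.
\item[(JPY)] \emph{There is an absolute constant $\gamma>0$ such that, if a
game with $|\A|\geq2$ has value at most $0.9$, then its $k$-fold parallel
repetition has value at most $\exp(-\gamma k/\ln|\A|)$.} This is a special case
of Theorem I.2 in \cite{JPY}.
\end{itemize}

\begin{lemma}\label{game}
There is an algorithm that, given a Turing machine $\M$ and a rational $s>0$,
outputs a game and a perfect correlation $p$ with rational entries such that
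\begin{itemize}
\item if $\M$ halts, then $p$ is a limit of quantum correlations;
\item if $\M$ does not halt, then the value of the game is at most $s$.
\end{itemize}
\end{lemma}

\begin{proof}
Apply (MS). If the resulting correlation is not perfect, then $\M$ does not
halt. In this case replace the output by the CHSH game, whose value is
$\cos^2(\pi/8)<0.9$, together with its perfect Popescu-Rohrlich correlation.
Now pass to the $k$-fold repetition and the $k$-fold product correlation, with
$k$ chosen by (JPY).
\end{proof}

\section{Local lower bounds with the optimal main term}

\subsection{Basic lemmas}

Let $f$ be an entropic characteristic and $\rho\in\So$. Put
$$
G\doteq-\sum_Jc_J\ln\rho_J,
$$
where each logarithm is taken on the support of $\rho_J$ and is tensored with
the identity on the other systems. For $0\leq Z\leq\rho$ we understand
$\Tr GZ$ as $\sum_Jc_J\Tr Z_J(-\ln\rho_J)$. All terms of this sum are finite,
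and $\Tr G\rho=f(\rho)$.

\begin{lemma}\label{lin}
If $0\leq Z\leq\rho$ and $t=\Tr Z<1$, then
$$
-c^+t\leq\tilde f(\rho-Z)-f(\rho)+\Tr GZ\leq c^-t.
$$
\end{lemma}

\begin{proof}
Let $\varrho=(\rho-Z)/(1-t)$. Since
$S(\varrho_J)=\Tr\varrho_J(-\ln\rho_J)-D(\varrho_J\|\rho_J)$, the middle
expression equals $-(1-t)\sum_Jc_JD(\varrho_J\|\rho_J)$. The relation
$(1-t)\varrho_J\leq\rho_J$ implies
$0\leq(1-t)D(\varrho_J\|\rho_J)\leq-(1-t)\ln(1-t)\leq t$.
\end{proof}

The next lemma removes the commutativity assumption at pure states.

\begin{lemma}\label{pure}
Let $\rho=|\psi\rangle\langle\psi|$ be a finite state and
$$
\Lambda\doteq\|(G-f(\rho))\psi\|+2(c^++c^-).
$$
Assume that $f((1-t)\rho+t\tau)\geq(1-t)f(\rho)-r$ for all $t\in[0,\eps]$ and
$\tau\in\So$. Then
$$
L_f(\eps|\rho)\geq f(\rho)-\eps\sqrt{f(\rho)^2+4\Lambda^2}-r.
$$
The assumption always holds with $r=d_fh(\eps)$.
\end{lemma}

\begin{proof}
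Let $\sigma\in\So$ and $\frac12\|\rho-\sigma\|_1\leq\eps$. Put $U=2\rho-I$,
$t=1-\langle\psi|\sigma|\psi\rangle$, $v=(I-\rho)\sigma\psi$ and $\beta=\|v\|$.
Then
$$
\sigma'\doteq\tfrac12(\sigma+U\sigma U)
=\sigma-|v\rangle\langle\psi|-|\psi\rangle\langle v|=(1-t)\rho+t\tau
$$
for some state $\tau$. Since $\sigma'\leq2\sigma+3\rho$, we have
$\sigma'\in\So$ and can take $\tau\in\So$.

Write $v=\beta\hat v$ with a unit vector $\hat v\perp\psi$. The operator
$U\cos\theta-(|\hat v\rangle\langle\psi|+|\psi\rangle\langle\hat v|)\sin\theta$
has norm one. Pairing it with $\rho-\sigma$ gives
$t\cos\theta+\beta\sin\theta\leq\eps$ for all $\theta$, that is,
\begin{equation}\label{disc}
t^2+\beta^2\leq\eps^2.
\end{equation}

Fix $J$. Let $\rho_J=\sum_i\lambda_i|u_i\rangle\langle u_i|$ and
$\sigma'_J=\sum_j\mu_j|w_j\rangle\langle w_j|$ be spectral decompositions with
positive eigenvalues. As
$\sigma'_J\geq(1-t)\lambda_i|u_i\rangle\langle u_i|$, the vector $u_i$ lies in
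$\supp\,\sigma'_J$ and
$\sum_j|\langle w_j|u_i\rangle|^2/\mu_j\leq1/((1-t)\lambda_i)$. The Schmidt
decomposition of $\psi$ and the inequality $\ln^2x\leq x+1/x-2$ now give
\begin{equation}\label{logs}
\|(\ln\sigma'_J-\ln\rho_J)\psi\|^2
=\sum_{i,j}\lambda_i|\langle w_j|u_i\rangle|^2\ln^2\frac{\mu_j}{\lambda_i}
\leq1+\frac1{1-t}-2\leq1.
\end{equation}
In particular, $\psi$ is in the domain of $\ln\sigma'_J$. Since
$\sigma\leq2\sigma'$, the number $\Tr\sigma_J(-\ln\sigma'_J)$ is finite.
Truncating the logarithm and passing to the limit we get
$$
S(\sigma_J)-S(\sigma'_J)
=-2\,\mathrm{Re}\langle v|\ln\sigma'_J|\psi\rangle-D(\sigma_J\|\sigma'_J).
$$
By (\ref{aud}), $0\leq D(\sigma_J\|\sigma'_J)\leq D(\sigma\|\sigma')\leq2\beta\ln2$.
Sum over $J$ with the coefficients $c_J$. Using (\ref{logs}) and $v\perp\psi$
we obtain
$$
|f(\sigma)-f(\sigma')|\leq2|\langle v|G|\psi\rangle|+4\beta(c^++c^-)
\leq2\beta\Lambda.
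$$
Hence $f(\sigma)\geq f(\rho)-(tf(\rho)+2\beta\Lambda)-r$. It remains to apply
the Cauchy-Schwarz inequality and (\ref{disc}). The last claim follows from (D)
and the nonnegativity of $f$.
\end{proof}

\subsection{General results}

The eigenspaces of $\rho$ with positive eigenvalues are finite-dimensional. So
we can write $\rho=\sum_i\lambda_i|\varphi_i\rangle\langle\varphi_i|$,
$\lambda_i>0$, where the orthonormal vectors $\varphi_i$ diagonalise the
quadratic form of $G$ within each eigenspace. Let
$g_i=\langle\varphi_i|G|\varphi_i\rangle$ and
$$
T_f(\eps|\rho)\doteq\sup\Big\{\sum_ix_ig_i\ \Big|\ 0\leq x_i\leq\lambda_i,\
\sum_ix_i\leq\eps\Big\}.
$$
To find this number one places the mass $\eps$ on the largest positive $g_i$.
It equals the supremum of $\Tr GZ$ over all $Z$ such that $0\leq Z\leq\rho$,
$[Z,\rho]=0$ and $\Tr Z\leq\eps$. For the Shannon entropy the same cut-off of
the information density is used in \cite{KPV}.

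For a finite state $\rho$ let $P_k$ be the projector onto $\supp\,\rho_{A_k}$
and $P=P_1\otimes\dots\otimes P_n$. Define
$$
M_f(\eps|\rho)\doteq\min\left\{\tilde f(\omega)\,\middle|\,
\omega=P\omega P\geq0,\ \Tr\omega\leq1,\ \Tr[\rho-\omega]_+\leq\eps\right\}.
$$
Let $M^c_f(\eps|\rho)$ be the same minimum under the additional conditions
$[\omega,\rho]=0$ and $\supp\,\omega\subseteq\supp\,\rho$. Below we omit the
arguments $(\eps|\rho)$.

\begin{theorem}\label{ach}
Let $f$ be an entropic characteristic and $\eps\in(0,\frac12]$.

\noindent{\rm A)} For any $\rho\in\So$
\begin{equation}\label{new}
L_f^c\geq f(\rho)-T_f-c^+\eps-d_fh(\eps).
\end{equation}
If $\rho$ is finite, then also $L^c_f\leq f(\rho)-T_f+c^-\eps+e_fh(\eps)$.

\noindent{\rm B)} If $\rho$ is finite and $\kappa_f=2\ln2\sum_J|J|[c_J]_+$, then
\begin{gather*}
M^c_f-d_fh(\eps)\leq L^c_f\leq M^c_f+e_fh(\eps),\\
M_f-d_fh(\eps)-\kappa_f\eps\leq L_f\leq M_f+e_fh(\eps).
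\end{gather*}
If $\eps$ and all $c_J$ are rational, then $M_f$ and $M_f^c$ are computable
functions on rational states.
\end{theorem}

\begin{proof}
We begin with the three upper estimates. Let $\omega$ be admissible in the
definition of $M_f$. Then $t\doteq1-\Tr\omega\leq\eps$. Take $\tau$ from (E)
for $\varrho=\omega/(1-t)$ and put $\sigma=\omega+t\tau$. Then
$$
\tfrac12\|\rho-\sigma\|_1=\Tr[\rho-\omega]_+\leq\eps,\qquad
f(\sigma)\leq\tilde f(\omega)+e_fh(\eps),
$$
and $\sigma$ commutes with $\rho$ if $\omega$ does. This proves the upper
estimates in B. The one in A follows by taking $\omega=\rho-Z$ and using
Lemma \ref{lin}.

Now let $\sigma\in\So$ and $\frac12\|\rho-\sigma\|_1\leq\eps$. By (D) and the
nonnegativity of $f$,
\begin{equation}\label{drop}
f(\sigma)\geq\tilde f(\omega)-d_fh(\eps)\quad\text{if}\quad
0\leq\omega\leq\sigma\ \text{ and }\ \Tr\omega\geq1-\eps.
\end{equation}

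A) If $[\rho,\sigma]=0$, then $Z=[\rho-\sigma]_+$ commutes with $\rho$ and
$0\leq\rho-Z\leq\sigma$. The operator $\rho-Z$ is the common part of $\rho$ and
$\sigma$ used in \cite{Sh}. Inequality (\ref{drop}) with $\omega=\rho-Z$ and
Lemma \ref{lin} give (\ref{new}).

B) If $[\rho,\sigma]=0$, let $\omega$ be the compression of $\sigma$ to
$\supp\,\rho$. Then $\omega\leq\sigma$ and $\omega$ is admissible for $M^c_f$.
So (\ref{drop}) gives the first lower estimate.

For arbitrary $\sigma$ put $U_k=2P_k-I$, $\sigma^0=\sigma$ and
$\sigma^k=\frac12(\sigma^{k-1}+U_k\sigma^{k-1}U_k)$. Since $U_k\rho U_k=\rho$,
the states $\sigma^{k-1}$, $U_k\sigma^{k-1}U_k$ and $\sigma^k$ are all within
trace distance $\eps$ of $\rho$. The difference
$S(\sigma^k_J)-S(\sigma^{k-1}_J)$ vanishes if $k\notin J$. If $k\in J$, it
equals $D(\sigma^{k-1}_J\|\sigma^k_J)$ and lies in $[0,2\eps\ln2]$ by
(\ref{aud}). Thus $f(\sigma)\geq f(\sigma^n)-\kappa_f\eps$. The state
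$\sigma^n$ dominates $\omega=P\sigma P$, and
$\Tr[\rho-\omega]_+=\Tr[P(\rho-\sigma)P]_+\leq\eps$. Applying (\ref{drop}) to
$\sigma^n$ we get the second lower estimate.

The condition $\Tr[\rho-\omega]_+\leq\eps$ says that $\rho-\omega\leq Z$ for
some $Z\geq0$ with $\Tr Z\leq\eps$. So for rational data both minima are taken
over compact semialgebraic sets with explicit rational descriptions. By the
Tarski-Seidenberg theorem one can find an algebraic point of such a set in each
cell of a given grid that meets it. The function $\tilde f$ has an explicit
modulus of continuity in finite dimensions. Hence both minima can be computed
to any precision.
\end{proof}

\begin{example}
Let $f=I(A_1\!:\!A_2)$ and $\rho=m^{-1}\sum_{k=1}^m|kk\rangle\langle kk|$ with
$m\geq1/\eps$. The main term $\tilde f(\rho\wedge\eps I)$ of (\ref{old}) equals
$\ln m$, whereas $T_f=\eps\ln m$. So the error of (\ref{old}) is unbounded for
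fixed $\eps$. The error of (\ref{new}) for this $f$ is at most
$2h(\eps)+3\eps$ at all finite states.
\end{example}

\section{A characteristic whose remainder cannot be reduced}

\subsection{The function $\Theta$}

Put $Q=XAYB$. The function (\ref{theta}) is
$\Theta=I(Q\!:\!W)+\ell_A+\ell_B$, where
$$
\ell_A=S(X)+S(XAA')-S(AA'),\qquad\ell_B=S(Y)+S(YBB')-S(BB').
$$
In any purification, $\ell_A$ is the mutual information between $X$ and the
complement of $XAA'$, and similarly for $\ell_B$. This quantity is familiar
from quantum error correction \cite{SN}. It follows that
$0\leq\Theta\leq2(S(X)+S(Y)+S(W))$. Thus $\Theta$ is an entropic characteristic
with $c^+=6$, $c^-=3$ and $\kappa_\Theta=26\ln2<19$.

\begin{lemma}\label{const}
For any $\varrho,\tau\in\So$ and $t\in[0,1]$
\begin{equation}\label{key}
\Theta((1-t)\varrho+t\tau)\geq(1-t)\Theta(\varrho)+t\Theta(\tau)+\chi_Q-h(t).
\end{equation}
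One can take $d_\Theta=1$ and $e_\Theta=0$.
\end{lemma}

\begin{proof}
For $f=\Theta$ the last sum in (\ref{mix}) is
\begin{equation}\label{sum}
(\chi_Q-\chi_{QW})+(\chi_W+\chi_X+\chi_Y)
+(\chi_{XAA'}-\chi_{AA'})+(\chi_{YBB'}-\chi_{BB'}).
\end{equation}
The last three brackets are nonnegative and $\chi_{QW}\leq h(t)$. This proves
(\ref{key}) and allows $d_\Theta=1$.

To verify (E), let $\tau$ be the product of a purification of $\varrho_X$ on
$XA'$, a purification of $\varrho_Y$ on $YB'$, the state $\varrho_W$, and pure
states of $A$ and $B$ lying in $\ker P_A$ and $\ker P_B$. Then $P\tau=0$,
$\Theta(\tau)=0$ and $\chi_W=\chi_X=\chi_Y=0$. Each of the other six sets in
(\ref{sum}) contains $A$ or $B$, so its Holevo quantity is $h(t)$. Hence
(\ref{sum}) vanishes.
\end{proof}

\noindent\textbf{Note:} The sum (\ref{sum}) never exceeds $5h(t)$. So $\Theta$
belongs to the class $L^3_7(2,6)$ of \cite[Section 3.2]{Sh}, with $X$, $Y$ and
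$W$ as the first three systems.

\subsection{The main result}

\begin{theorem}\label{main}
There is an algorithm that, given a Turing machine $\M$ and a rational
$\delta>0$, outputs a pure rational state $\rho$ with the following properties
for all $\eps\in(0,\frac12]$.

\noindent{\rm A)} If $\M$ halts, then both $L_\Theta(\eps|\rho)$ and
$L^c_\Theta(\eps|\rho)$ are within $\delta$ of
$$
(1-\eps)\Theta(\rho)-h(\eps).
$$
{\rm B)} If $\M$ does not halt, then both $L_\Theta(\eps|\rho)$ and
$L^c_\Theta(\eps|\rho)$ are within $\delta$ of
$$
(1-\eps)\Theta(\rho).
$$
\end{theorem}

\begin{remark}
The mechanism can be read from (\ref{key}). To gain $h(t)$ by mixing $\rho$
with a state $\tau$, one needs $\tau_Q$ to be close to $\rho_Q$ while
$\ell_A(\tau)$ and $\ell_B(\tau)$ stay small. The state $\rho_Q$ will be a
record of perfect plays of a game. Small $\ell_A$ and $\ell_B$ force $\tau_Q$
to resemble a record produced by two entangled players who do not communicate.
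\end{remark}

For rational $\eps$ let $r(\eps)$ be the infimum of the numbers $r$ for which
some computable function $\LB$ satisfies
$L_\Theta(\eps|\rho)-r\leq\LB(\rho)\leq L_\Theta(\eps|\rho)$ at all rational
states. Define $r^c(\eps)$ in the same way with $L^c_\Theta$.

\begin{corollary}\label{thr}
For any rational $\eps\in(0,\frac12]$
$$
r^c(\eps)=h(\eps)\qquad\text{and}\qquad h(\eps)\leq r(\eps)\leq h(\eps)+19\eps.
$$
Moreover, if $r<h(\eps)$, then no computable function $\LB$ satisfies
\begin{equation}\label{imposs}
L_\Theta(\eps|\rho)-r\leq\LB(\rho)\leq L^c_\Theta(\eps|\rho)
\end{equation}
at all pure rational states $\rho$.
\end{corollary}

\begin{proof}
The upper estimates are achieved by $\LB=M^c_\Theta-h(\eps)$ and
$\LB=M_\Theta-h(\eps)-19\eps$, in view of Theorem \ref{ach}B and
Lemma \ref{const}. Since $L_\Theta\leq L^c_\Theta$, both lower estimates follow
from the last claim.

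Suppose that (\ref{imposs}) holds. Fix a rational $\delta>0$ with
$3\delta<h(\eps)-r$ and let $\rho$ be the state that Theorem \ref{main} assigns
to $\M$. The computable number $\LB(\rho)-(1-\eps)\Theta(\rho)+h(\eps)$ is at
most $\delta$ if $\M$ halts and exceeds $2\delta$ otherwise. This would solve
the halting problem.
\end{proof}

\noindent\textbf{Note:} For $f=\Theta$ the explicit bound (\ref{new}) has error
at most $h(\eps)+9\eps$ at all finite states. So for commuting perturbations it
is asymptotically as good in the worst case, as $\eps\to0$, as any computable
bound.

\subsection{Proof of Theorem \ref{main}}

\subsubsection{The state}

Choose an integer $N\geq12$ with $h(6/N)\leq\delta/2$. Apply Lemma \ref{game}
with $s=N^{-3}$ to get a game $(\X,\A,\V)$ and a correlation $p$. Let $K\geq N$
be an integer, to be fixed below.

Label initial basis vectors of $X$ and $Y$ by strings
$\mathbf{x},\mathbf{y}\in\X^N$, those of $B$ by $\mathbf{b}\in\A^N$, and those
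of $A$ by $\mathbf{a}=(a_1,\dots,a_N,k)\in\A^N\times\{1,\dots,K\}$. For
$u=(\mathbf{x},\mathbf{a},\mathbf{y},\mathbf{b})$ put
$$
q(u)=K^{-1}|\X|^{-2N}\prod_{i=1}^Np(a_i,b_i|x_i,y_i).
$$
Write $q(u)=m_u/m^2$ with integers $m_u$ and $m$, and define the rational pure
state $\rho=|\psi\rangle\langle\psi|$ by
$$
|\psi\rangle=\frac1m\sum_u\sum_{j=1}^{m_u}
|u\rangle_Q\,|u,j\rangle_W\,|0\rangle_{A'}|0\rangle_{B'}.
$$
The marginal $\rho_Q$ is diagonal with the entries $q(u)$, and $\rho_{QW}$ is
pure.

Up to local isometries, $\psi$ is the tensor product of a vector that does not
depend on $K$ and a maximally entangled vector of Schmidt rank $K$ shared by
$A$ and $W$. All marginals of the second factor are proportional to projectors.
So this factor only adds a multiple of $\psi$ to $G\psi$, and the number
$\Lambda$ of Lemma \ref{pure} for $f=\Theta$ does not depend on $K$. We compute
an upper bound on $\Lambda$ and choose $K\geq N$ with
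$\ln K\geq\Lambda^2/\delta$.

Since $\Theta(\rho)\geq I(Q\!:\!W)_\rho\geq2\ln K$, this choice ensures that
\begin{equation}\label{pad}
\eps\sqrt{\Theta(\rho)^2+4\Lambda^2}
\leq\eps\Theta(\rho)+\frac{2\eps\Lambda^2}{\Theta(\rho)}
\leq\eps\Theta(\rho)+\frac\delta2.
\end{equation}
By Lemma \ref{pure} with $r=h(\eps)$ and by (E) with $e_\Theta=0$, for every
$\M$ we have
\begin{equation}\label{apriori}
(1-\eps)\Theta(\rho)-h(\eps)-\delta/2\leq L_\Theta(\eps|\rho)
\leq L^c_\Theta(\eps|\rho)\leq(1-\eps)\Theta(\rho).
\end{equation}

\subsubsection{The halting case}

Let $p'$ be a quantum correlation close to $p$. The correlation
$K^{-1}\prod_ip'(a_i,b_i|x_i,y_i)$ is also quantum. Let it be realised by
$\phi$, $\{E^{\mathbf{x}}_{\mathbf{a}}\}$ and
$\{F^{\mathbf{y}}_{\mathbf{b}}\}$. Consider the unit vector
$$
|\xi\rangle=|\X|^{-N}\sum_{\mathbf{x},\mathbf{a},\mathbf{y},\mathbf{b}}
|\mathbf{x},\mathbf{a},\mathbf{y},\mathbf{b}\rangle_Q\otimes
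|\mathbf{x},\mathbf{a}\rangle\otimes|\mathbf{y},\mathbf{b}\rangle\otimes
\Big(\sqrt{E^{\mathbf{x}}_{\mathbf{a}}}\otimes
\sqrt{F^{\mathbf{y}}_{\mathbf{b}}}\Big)|\phi\rangle.
$$
We embed the copy $|\mathbf{x},\mathbf{a}\rangle$ together with the first half
of $\phi$ into the subspace of $A'$ orthogonal to $|0\rangle$. The copy
$|\mathbf{y},\mathbf{b}\rangle$ and the second half of $\phi$ are embedded into
$B'$ in the same way. Put $\tau=|\xi\rangle\langle\xi|\otimes\rho_W$.

Tracing out $AA'$ leaves $X$ diagonal, because $A'$ holds a copy of
$\mathbf{x}$. The state of $YBB'$ conditional on $\mathbf{x}$ does not depend
on $\mathbf{x}$, because $\sum_{\mathbf{a}}E^{\mathbf{x}}_{\mathbf{a}}=I$.
Hence $\ell_A(\tau)=I(X\!:\!YBB')_\xi=0$. Likewise $\ell_B(\tau)=0$, and so
$\Theta(\tau)=0$.

Since $\tau\perp\rho$, the state $\sigma=(1-\eps)\rho+\eps\tau$ commutes with
$\rho$ and is at trace distance $\eps$ from it. The states $\rho$ and $\tau$
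have equal marginals on each of $X$, $Y$, $W$ and orthogonal marginals on each
of $A'$, $B'$. Thus the last three brackets in (\ref{sum}) vanish and
$$
\Theta(\sigma)=(1-\eps)\Theta(\rho)+\chi_Q-\chi_{QW}.
$$
The projector $\rho_{QW}$ accepts $\rho$ with certainty and accepts $\tau$ with
probability at most $\|\rho_W\|\leq1/K$. By (\ref{fano}),
$\chi_{QW}\geq h(\eps)-h(1/K)\geq h(\eps)-\delta/2$. As $p'\to p$, the diagonal
state $\tau_Q$ tends to $\rho_Q$ in a fixed finite-dimensional space, so
$\chi_Q\to0$. Therefore
$$
L^c_\Theta(\eps|\rho)\leq(1-\eps)\Theta(\rho)-h(\eps)+\delta/2.
$$
Together with (\ref{apriori}) this proves claim A.

\subsubsection{The non-halting case}

Measuring $Q$ in the product basis yields strings
$\mathbf{x},\mathbf{a},\mathbf{y},\mathbf{b}$. A basis vector of $X$, $A$, $Y$
or $B$ that has no label is read as some fixed string.

\begin{lemma}\label{sound}
Let the value of the game be at most $N^{-3}$. Then for any $\tau\in\So$ there
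is a set $\mathcal{E}$ of outcomes of this measurement such that
$$
\Pr\nolimits_\rho(\mathcal{E})\geq1-\frac2N,\qquad
\Pr\nolimits_\tau(\mathcal{E})\leq\frac{3(1+\Theta(\tau))}N.
$$
\end{lemma}

The choice of a coordinate and the use of Uhlmann's theorem below follow
\cite[Lemmas II.14, II.15 and III.2]{JPY}, where the simulation of local
measurements by local unitaries is credited to Jain, Radhakrishnan and Sen. In
our situation the questions in $\tau$ may be far from uniform, so the set
$\mathcal{E}$ has to test them as well.

\begin{proof}
Purify $\tau$. Let $\mathbf{B}=YBB'$ and let $\mathbf{A}$ consist of all the
other systems, including the purifying one. Then
$I(X\!:\!\mathbf{B})\leq\ell_A(\tau)$ and $I(Y\!:\!\mathbf{A})=\ell_B(\tau)$.

\emph{Choice of a coordinate.} Each letter $x_i$, $a_i$, $y_i$, $b_i$ is the
outcome of a projective measurement, and all these measurements commute. Given
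$i$, measure only $z=(x_{<i},y_{<i})$, and let $\xi_z$ be the resulting unit
vector. Let $\mu_z$ and $\nu_z$ be the distributions of $x_i$ and $y_i$ in
$\xi_z$. For $z$ of probability zero let them be uniform. Denote by $\alpha_z$
the Holevo quantity of the ensemble of states of $\mathbf{B}$ obtained by
measuring $x_i$ in $\xi_z$. Denote by $\beta_z$ the analogous quantity for
$\mathbf{A}$ and $y_i$.

The measurement of $y_{<i}$ acts on $\mathbf{B}$ only. Hence
$$
\mathbb{E}\alpha_z=I(x_i\!:\!\mathbf{B}|x_{<i}y_{<i})
\leq I(x_i\!:\!\mathbf{B}y_{<i}|x_{<i})\leq I(x_i\!:\!\mathbf{B}|x_{<i}),
$$
where in the last term $\mathbf{B}$ is unmeasured. By the chain rule these last
terms sum over $i$ to $I(\mathbf{x}\!:\!\mathbf{B})\leq\ell_A(\tau)$. The same
argument applies to $\beta_z$. So we can fix $i$ with
\begin{equation}\label{coord}
\mathbb{E}(\alpha_z+\beta_z)\leq\Theta(\tau)/N.
\end{equation}

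\emph{The test.} Let $\mathcal{E}$ be given by the three conditions
$$
\mu_z(x_i)\leq N/|\X|,\qquad\nu_z(y_i)\leq N/|\X|,\qquad
(x_i,y_i,a_i,b_i)\in\V.
$$
In the state $\rho$ the third condition always holds, since $p$ is perfect.
Moreover, $x_i$ and $y_i$ are then uniform and independent of $z$. Each of the
first two conditions excludes at most $|\X|/N$ letters. Thus
$\Pr_\rho(\mathcal{E})\geq1-2/N$.

\emph{The estimate for $\tau$.} Fix $z$ of positive probability and drop it
from the notation. Let $\{\Pi_x\}$ and $\{R_y\}$ be the projectors measuring
$x_i$ and $y_i$. For $\mu(x)>0$ let $\xi^x=\Pi_x\xi/\sqrt{\mu(x)}$, and write
$\xi^x_{\mathbf{B}}$ and $\xi_{\mathbf{B}}$ for the marginal states. By
Uhlmann's theorem there is a contraction $U_x$ on $\mathbf{A}$ with
$$
\langle\xi^x|U_x|\xi\rangle=F_x\doteq
\big\|\sqrt{\xi^x_{\mathbf{B}}}\sqrt{\xi_{\mathbf{B}}}\big\|_1.
$$
Then
$\|\xi^x-U_x\xi\|^2\leq2(1-F_x)\leq-2\ln F_x\leq
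D(\xi^x_{\mathbf{B}}\|\xi_{\mathbf{B}})$.
Put $U_x=I$ if $\mu(x)=0$, and construct contractions $V_y$ on $\mathbf{B}$ in
the same way. Averaging gives
\begin{equation}\label{uhl}
\sum_x\|(\Pi_x-\sqrt{\mu(x)}U_x)\xi\|^2\leq\alpha,\qquad
\sum_y\|(R_y-\sqrt{\nu(y)}V_y)\xi\|^2\leq\beta.
\end{equation}
Since operators on $\mathbf{A}$ commute with operators on $\mathbf{B}$,
\begin{align*}
\Pi_xR_y\xi={}&\sqrt{\mu(x)\nu(y)}\,U_xV_y\xi
+R_y(\Pi_x-\sqrt{\mu(x)}U_x)\xi\\
&+\sqrt{\mu(x)}\,U_x(R_y-\sqrt{\nu(y)}V_y)\xi.
\end{align*}

Let $\Gamma_{xy}$ be the projector on $AB$ corresponding to the event
$(x,y,a_i,b_i)\in\V$. The probability $\Pr_\tau(\mathcal{E}|z)$ is the sum of
$\|\Gamma_{xy}\Pi_xR_y\xi\|^2$ over the pairs with
$\mu(x),\nu(y)\leq N/|\X|$. The squared norm of a sum of three vectors is at
most three times the sum of their squared norms. So (\ref{uhl}) implies
$$
\Pr\nolimits_\tau(\mathcal{E}|z)\leq
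3N^2\cdot\frac1{|\X|^2}\sum_{x,y}\|\Gamma_{xy}U_xV_y\xi\|^2+3\alpha+3\beta.
$$
If $\{C_a\}$ are the projectors measuring $a_i$, then the positive operators
$U_x^*C_aU_x$ have sum at most $I$. They can therefore be increased to a POVM
on $\mathbf{A}$, and the same is true on $\mathbf{B}$. These POVMs and the
vector $\xi$ form a strategy for the game. Hence the average over $x,y$ in the
last formula is at most $N^{-3}$. Averaging over $z$ and using (\ref{coord})
completes the proof.
\end{proof}

Assume that $\M$ does not halt. We claim that
\begin{equation}\label{no}
\Theta((1-t)\rho+t\tau)\geq(1-t)\Theta(\rho)-\delta/2
\end{equation}
for all $\tau\in\So$ and $t\in[0,1]$. If $t\Theta(\tau)\geq1$, this follows
from (\ref{key}) because $h(t)<1$. If $t\Theta(\tau)<1$, then the test of
Lemma \ref{sound} distinguishes $\rho$ from $\tau$ with error probability at
most
$$
(1-t)\frac2N+t\,\frac{3(1+\Theta(\tau))}N\leq\frac6N.
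$$
By (\ref{fano}), $\chi_Q\geq h(t)-h(6/N)\geq h(t)-\delta/2$. So (\ref{key})
again implies (\ref{no}).

By (\ref{no}), Lemma \ref{pure} applies with $r=\delta/2$. Together with
(\ref{pad}) it gives $L_\Theta(\eps|\rho)\geq(1-\eps)\Theta(\rho)-\delta$. In
view of (\ref{apriori}) this proves claim B. $\Box$

\section{Other consequences}

\subsection{The dimension of nearly optimal perturbations}

One might try to judge whether the remainder is needed at a given state by
minimising over perturbations of bounded dimension. For $\Theta$ this cannot
work in general.

\begin{corollary}
Let $\eps\in(0,\frac12]$ be rational and $r<h(\eps)$. There is no algorithm
that assigns to each pure rational state $\rho$ an integer $m$ such that
$\Theta(\sigma)\leq L_\Theta(\eps|\rho)+r$ for some state $\sigma$ with
$\frac12\|\rho-\sigma\|_1\leq\eps$ whose seven marginals have rank at most $m$.
\end{corollary}

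\begin{proof}
We may assume that $r$ is rational. Let $\rho$ be supported on the first $m_0$
basis vectors of each system. Local unitaries fixing these vectors move
$\sigma$ into the span of the first $m_0+m$ basis vectors. They change neither
$\Theta(\sigma)$ nor the distance from $\rho$. The minimum of $\Theta$ over the
$\eps$-ball in this finite-dimensional space is computable, as in
Theorem \ref{ach}B. It lies between $L_\Theta$ and $L_\Theta+r$. Subtracting
$r$ gives a function satisfying (\ref{imposs}), which is impossible.
\end{proof}

\subsection{The scope of the obstruction}

Theorem \ref{main} limits any method that, like the one in \cite{Sh}, gives
computable bounds for all entropic characteristics. It does not exclude sharp
bounds for particular ones.

For example, let $f$ have rational coefficients and be non-increasing under
local channels, as the mutual information is. Local channels that fix a
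rational state $\rho$ can map any $\sigma$ into the supports of the marginals
of $\rho$. They increase neither $f(\sigma)$ nor the distance from $\rho$, so
$L_f$ is a finite-dimensional minimum and is computable. We do not know whether
the obstruction occurs for the conditional mutual information or for
characteristics of discrete random variables.

\end{document}
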